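# A short proof of the Pontryagin maximum principle for Caputo fractional optimal control problems with terminal and running state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of Moon's maximum principle for Caputo systems of order $\alpha\in(0,1)$ with a Riemann-Liouville Bolza cost, a convex terminal constraint and running inequality constraints. The control set is an arbitrary separable metric space, and the data are Lipschitz and differentiable in the state. We assume that the state gradient of the running constraint is jointly continuous, and that the weighted state gradient of the running cost is integrable along the optimal process. The original proof uses both conditions implicitly, and we show that neither can be dropped. Our proof linearizes only at the optimal process, realizes convex combinations of variations by periodic switching, and concludes by one separation and Brouwer's theorem. We also correct one regularity claim of the original statement: the adjoint vector is integrable and its fractional integral has bounded variation, but the adjoint vector itself can be unbounded.

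**Keywords:** fractional optimal control; Pontryagin maximum principle; state constraints; switching variations; Brouwer fixed point theorem

**Mathematics Subject Classification:** 26A33, 34A08, 49K15

## 1. Introduction

Fractional differential equations model systems whose evolution depends on their whole past [2]. Maximum principles for such systems were obtained without state constraints in [3, 4], and for singular Volterra equations in [6]. Terminal constraints were treated in [5]. Moon [1] considered Caputo systems with both terminal and running state constraints; see also [7] for Volterra equations.

To our knowledge, the only earlier proof written for this problem is that of [1], which follows the penalization scheme of [8, 9]. It renorms the space of continuous functions in order to differentiate a distance function, and applies Ekeland's principle. It then linearizes at each approximate minimizer, passes to a weak-\* limit of multipliers, and checks that the limit is nonzero. The adjoint vector is built from left and right fractional state-transition matrices.

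In this paper, we prove the theorem without any of these steps (see Theorem 5.1). The argument has three parts.

- We switch rapidly among finitely many controls. The linearized trajectory then solves the switched nonlinear equation up to $O(\delta^2)$, where $\delta$ is the size of the variation. Hence it is $O(\delta^2)$-close to a true trajectory.
- Either a hyperplane separates the first variations from the improving directions, or Brouwer's theorem produces a feasible process of smaller cost. The hyperplane is the multiplier, and it is nonzero by construction.
- The adjoint vector is obtained by transposing one invertible operator.

The only stability estimate needed is the contraction that already gives existence of trajectories. Beyond elementary measure theory, we use the contraction principle, the separation theorem for convex sets, the Riesz representation theorem and Brouwer's theorem. No result of [1] is used.

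The general strategy is classical, and we do not claim it as new. Separation combined with a fixed point argument goes back to [10] and was put in abstract form in [11, 12]. Warga [13] developed it, through relaxed controls, for functional-integral equations with unilateral constraints. For ordinary differential equations, chattering variations under state constraints appear in [14], and short proofs by mixing controls or by Schauder's theorem appear in [15, 16]. Our Lemma B.1 is a uniform form of Fejér's averaging lemma, and replaces the Lyapunov-type lemma of [9] used in [1, 6, 8]. The weighted norm in Appendix A is Bielecki's, applied as in [1, 17]. Our contribution is a direct proof for the fractional problem, which needs neither relaxed trajectories nor compactness of the control set.

We mention that the statement in [1] is not correct word for word. Its claim that the adjoint vector has bounded variation is false, and we replace it by the correct regularity. We also state two hypotheses on which the proof in [1] relies: joint continuity of the gradient of the running constraint, and integrability of the weighted gradient of the running cost. Examples show that all three adjustments are necessary. With them, all five optimality conditions of [1, Theorem 5.1] are proved.

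Sections 2 and 3 fix the notation and the problem. Section 4 treats the adjoint equation. The theorem is stated in Section 5, the examples are in Section 6, and the proof is in Section 7. Section 8 concludes. Three elementary lemmas are proved in Appendices A and B.

## 2. Preliminaries on fractional calculus

Let $T:=[t_0,t_f]$, and let $\mathcal C:=C(T;\mathbb R^n)$ with the supremum norm $\|\cdot\|$. Its dual $\mathcal C^*$ is the space of finite $\mathbb R^n$-valued Borel measures on $T$. The Lebesgue measure of a set $D$ is $|D|$.

For $\kappa>0$, put $k_\kappa(r):=r^{\kappa-1}/\Gamma(\kappa)$ for $r>0$, and $k_\kappa(r):=0$ for $r\le0$. The left and right Riemann-Liouville (RL) integrals are

$$I_+^\kappa[g](t):=\int_Tk_\kappa(t-s)g(s)\,ds,\qquad I_-^\kappa[g](t):=\int_Tk_\kappa(s-t)g(s)\,ds .$$

For $\alpha\in(0,1)$ and $X\in\mathcal C$, the Caputo derivative is ${}^CD^\alpha[X]:=\frac{d}{dt}I_+^{1-\alpha}[X-X(t_0)]$, provided this fractional integral is absolutely continuous. We use three facts.

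**(F.1)** By the beta integral, $k_\alpha*k_{1-\alpha}=1$ on $(0,\infty)$. Hence $I_\pm^\alpha I_\pm^{1-\alpha}=I_\pm^{1-\alpha}I_\pm^\alpha=I_\pm^1$ on $L^1$. In particular, $I_\pm^{1-\alpha}$ is injective on $L^1$.

**(F.2)** By continuity of translations, $t\mapsto k_\kappa(t-\cdot)$ is continuous from $T$ to $L^1(T)$. Hence $I_+^\kappa$ maps bounded measurable functions to continuous functions that vanish at $t_0$.

**(F.3)** Since $k_\alpha$ decreases on $(0,\infty)$, we have $\|I_+^\alpha[\mathbb 1_D]\|\le|D|^\alpha/\Gamma(\alpha+1)$ for measurable $D\subset T$.

As in the Riesz theorem, NBV is the space of functions of bounded variation on $T$ that vanish at $t_0$ and are left continuous on $(t_0,t_f)$. A finite measure $\mu\ge0$ corresponds to the nondecreasing function with $\theta(t)=\mu([t_0,t))$ for $t<t_f$ and $\theta(t_f)=\mu(T)$. The Stieltjes integral $\int_t^{t_f}g\,d\theta$ equals $\int_{[t,t_f]}g\,d\mu$ for $t<t_f$, and is zero for $t=t_f$.

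## 3. State-constrained fractional optimal control problem

Let $\alpha\in(0,1)$, $\beta>0$ and $w(s):=k_\beta(t_f-s)$. A *process* is a pair $(X,u)$, with $X\in\mathcal C$ and $u:T\to U$ measurable, such that

$${}^CD^\alpha[X](t)=f(t,X(t),u(t))\quad\text{a.e. on }T. \tag{3.1}$$

Write $X_0:=X(t_0)$ and $e(X):=(X_0,X(t_f))$. The problem is

$$\textbf{(P)}\qquad\text{minimize}\quad J(X,u):=\int_Tw(s)\,l(s,X(s),u(s))\,ds+m(e(X))$$

over all processes for which the integrand is integrable and

$$e(X)\in F,\qquad G_i(t,X(t))\le0\quad\forall t\in T,\ i=1,\dots,q. \tag{3.2}$$

As in [1], the initial state may vary subject to (3.2). A prescribed initial state is encoded in $F$.

**Assumption 3.1.**

(i) $(U,\rho)$ is a separable metric space.

(ii) $f$ and $l$ are measurable in $t$, continuous in $(X,u)$, and continuously differentiable in $X$. There is a constant $L$ such that $|f(t,0,u)|\le L$, and such that $f$, $\partial_Xf$ and $\partial_Xl$ are $L$-Lipschitz in $(X,u)$ for the metric $|X-X'|+\rho(u,u')$.

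(iii) $m$ is continuously differentiable, and $F\subset\mathbb R^{2n}$ is nonempty, closed and convex. The map $G=(G_1,\dots,G_q)^\top$ and its derivative $\partial_XG$ are continuous in $(t,X)$.

Apart from the joint continuity of $\partial_XG$, discussed in Remark 5.1, these conditions follow from Assumptions 3.1 and 3.2 of [1]. The range of $\beta$ in [1] is $\beta\ge1$.

The next lemma is proved in Appendix A. It applies to $g(t,X)=f(t,X,u(t))$ for every control $u$, and to $g(t,X)=A(t)X$ for bounded measurable $A$.

**Lemma 3.1.** *Let $g:T\times\mathbb R^n\to\mathbb R^n$ be measurable in $t$ and $L$-Lipschitz in $X$, with $g(\cdot,0)$ bounded.*

*(i) The map $X\mapsto X-I_+^\alpha[g(\cdot,X)]$ is a bijection of $\mathcal C$. Its inverse is Lipschitz, with a constant depending only on $L$, $\alpha$ and $|T|$.*

*(ii) A function $X\in\mathcal C$ satisfies ${}^CD^\alpha[X]=g(\cdot,X)$ and $X(t_0)=X_0$ if and only if $X-I_+^\alpha[g(\cdot,X)]=X_0$.*

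## 4. Duality result on linear fractional differential equations

The following lemma gives existence and uniqueness of the adjoint vector, together with the duality formula.

**Lemma 4.1.** *Let $A\in L^\infty(T;\mathbb R^{n\times n})$ and $\eta\in\mathcal C^*$. There is exactly one $p\in L^1(T;\mathbb R^n)$ such that*

$$I_-^{1-\alpha}[p](t)=\int_t^{t_f}A^\top p\,ds+\eta([t,t_f])\quad\text{a.e. on }T. \tag{4.1}$$

*If $a\in\mathbb R^n$, $g\in L^\infty(T;\mathbb R^n)$, and $Z\in\mathcal C$ satisfies $Z=a+I_+^\alpha[AZ+g]$, then*

$$\int_T\langle Z,d\eta\rangle=\Big\langle a,\int_TA^\top p\,ds+\eta(T)\Big\rangle+\int_T\langle p,g\rangle\,ds. \tag{4.2}$$

*Proof.* For $\nu\in\mathcal C^*$, put $p_\nu(s):=\int_Tk_\alpha(t-s)\,d\nu(t)$. By Fubini's theorem and (F.1), $p_\nu\in L^1$ and

$$\int_T\langle I_+^\alpha[g],d\nu\rangle=\int_T\langle p_\nu,g\rangle\,ds\quad(g\in L^\infty),\qquad I_-^{1-\alpha}[p_\nu](t)=\nu([t,t_f])\quad\text{a.e.} \tag{4.3}$$

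The operator $\Lambda Z:=Z-I_+^\alpha[AZ]$ is invertible on $\mathcal C$ by Lemma 3.1, so its transpose $\Lambda^*$ is invertible on $\mathcal C^*$. The first identity in (4.3) gives $\Lambda^*\nu=\nu-A^\top p_\nu\,ds$.

By the second identity and the injectivity of $I_-^{1-\alpha}$, equation (4.1) says that $p=p_\nu$ with $\nu=\eta+A^\top p\,ds$. Equivalently, $p=p_\nu$ with $\Lambda^*\nu=\eta$. This proves existence and uniqueness. For this $\nu$,

$$\int_T\langle Z,d\eta\rangle=\int_T\langle\Lambda Z,d\nu\rangle=\int_T\langle a+I_+^\alpha[g],d\nu\rangle=\langle a,\nu(T)\rangle+\int_T\langle p,g\rangle\,ds,$$

which is (4.2). $\square$

## 5. Main result: Pontryagin maximum principle of (P)

Let $(\bar X,\bar u)$ be an optimal process. A bar denotes evaluation along it. For example, $\partial_X\bar f(t):=\partial_Xf(t,\bar X(t),\bar u(t))$, $\bar G(t):=G(t,\bar X(t))$, $\bar e:=e(\bar X)$ and $\bar J:=J(\bar X,\bar u)$. The two partial derivatives of $m$ at $\bar e$ are $\partial_{X_0}\bar m$ and $\partial_X\bar m$. The normal cone to $F$ at $\bar e$ is

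$$N_F(\bar e):=\{\xi\in\mathbb R^{2n}\mid\langle\xi,y-\bar e\rangle\le0\ \ \forall y\in F\}.$$

**Theorem 5.1.** *Let Assumption 3.1 hold, and let $(\bar X,\bar u)$ be optimal for* **(P)** *with*

$$w\,\partial_X\bar l\in L^1(T). \tag{5.1}$$

*Then there exist $\lambda\in\mathbb R$, $\xi=(\xi_1,\xi_2)\in\mathbb R^{2n}$, $\theta\in\mathrm{NBV}(T;\mathbb R^q)$ and $p\in L^1(T;\mathbb R^n)$ with the following properties.*

*(i) Nontriviality condition: $(\lambda,\xi,\theta)\ne0$, $\lambda\ge0$ and $\xi\in N_F(\bar e)$. Each $\theta_i$ is nondecreasing, so its total variation is $\theta_i(t_f)\ge0$.*

*(ii) Adjoint equation: $I_-^{1-\alpha}[p]$ agrees a.e. with a function $\hat p$ of bounded variation such that, for all $t\in T$,*

$$\hat p(t)=\hat p(t_f)+\int_t^{t_f}\big[\partial_X\bar f^\top p+\lambda w\,\partial_X\bar l^\top\big]ds+\sum_{i=1}^q\int_t^{t_f}\partial_X\bar G_i^\top\,d\theta_i .$$

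*Given $\lambda$, $\theta$ and the terminal value $\hat p(t_f)$, the function $p$ is the unique integrable solution.*

*(iii) Transversality condition:*

$$\hat p(t_0)=-(\xi_1+\lambda\partial_{X_0}\bar m^\top),\qquad\hat p(t_f)=\xi_2+\lambda\partial_X\bar m^\top .$$

*(iv) Complementary slackness condition: $\int_T\bar G_i\,d\theta_i=0$ for $i=1,\dots,q$.*

*(v) Hamiltonian minimization condition: for a.e. $t\in T$,*

$$\mathcal H(t,\bar X(t),p(t);\bar u(t))=\min_{u\in U}\mathcal H(t,\bar X(t),p(t);u),$$

*where $\mathcal H(t,X,p;u):=\langle p,f(t,X,u)\rangle+\lambda w(t)\,l(t,X,u)$.*

**Remark 5.1.** The representative $\hat p$ is the function written $I_{t_f-}^{1-\alpha}[p]$ in [1]. With this notation, (i)–(v) are the five conditions of [1, Theorem 5.1]. The statements differ in three respects.

(a) It is asserted in [1] that $p$ itself has bounded variation. This is false (Example 6.1), and it also conflicts with formula (6.5) of [1].

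(b) Assumption 3.2 of [1] does not say explicitly that $\partial_XG$ is continuous in $t$. However, [1, Section 7.1] treats $G$ as continuously differentiable in order to differentiate $X\mapsto G(\cdot,X)$ on $\mathcal C$. Mere boundedness of $\partial_XG$ is not enough (Example 6.2).

(c) Condition (5.1) is what makes the integral in (ii) meaningful. The proof in [1] uses the stronger condition $w\,\partial_X\bar l\in L^\infty$ when it applies its Lemma 4.3. Under the assumptions of [1], condition (5.1) holds whenever $\rho(\bar u(\cdot),u_0)$ is integrable for some $u_0\in U$, and in particular whenever $U$ is bounded. It cannot be dropped in general (Example 6.3).

## 6. Examples: Necessity of the adjustments

These examples are not used in the proof. In each of them, $T=[0,1]$, $n=q=\beta=1$, and the assumptions printed in [1] hold.

**Example 6.1.** Let $U=[-1,1]$, $f=u$, $l=0$, $m=X(1)$, $F=\{0\}\times\mathbb R$ and $G\equiv-1$. Then $\bar u\equiv-1$ is optimal. Conditions (i)–(iv) force $\theta=0$, $\xi_2=0$, $\hat p\equiv\lambda$ and $\xi_1=-\lambda$. Hence $\lambda>0$ and, by (F.1), $p(t)=\lambda(1-t)^{\alpha-1}/\Gamma(\alpha)$. So every choice of multipliers gives an unbounded $p$.

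**Example 6.2.** Let $f=l=0$, $m=X_0$ and $F=[-1,1]\times\mathbb R$. Put $G(0,X):=X$ and $G(t,X):=X-2t\cos(\pi X/t)$ for $t>0$. Then $G$ is continuous, and it is $C^1$ in $X$ with bounded derivative.

All trajectories are constant. A value $X_0>0$ violates the running constraint at $t=0$, and a value $X_0\in[-1,0)$ violates it at $t=-X_0$. So $\bar X=0$ is the only feasible trajectory. Here $\xi=0$ and $\partial_X\bar G\equiv1$. Conditions (ii) and (iii) give $\theta(1)=-\lambda$, so all multipliers vanish.

**Example 6.3.** Let $U=\mathbb R$, $f=m=0$, $l=uX+(tu-1)^2$, $F=\{0\}\times\mathbb R$ and $G\equiv-1$. Then $\bar X=0$ and $\bar u(t)=1/t$ are optimal, with zero cost. Again $\theta=0$ and $\xi_2=0$, so $\hat p(t)=\lambda\int_t^1ds/s$. A finite value $\hat p(0)$ forces $\lambda=0$, and then $\xi_1=0$. So all multipliers vanish.

## 7. Proof of Theorem 5.1

### 7.1. First variations and notation

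For a control $u$ and $\phi\in\{f,l\}$, put $\Delta_u\phi(s):=\phi(s,\bar X(s),u(s))-\bar\phi(s)$. Call $u$ a *test control* if $\rho(u(\cdot),\bar u(\cdot))$ and $\Delta_ul$ are bounded. Then $\Delta_uf$ is bounded as well.

A *variation* is a triple $v=(a,u,y)$, where $a\in\mathbb R^n$, $u$ is a test control, and $y\in F$. Since $|\partial_X\bar f|\le L$, Lemma 3.1 gives a unique $Z_v\in\mathcal C$ with

$$Z_v=a+I_+^\alpha[\partial_X\bar f\,Z_v+\Delta_uf]. \tag{7.1}$$

The linearized cost, terminal constraint and running constraint are

$$\begin{aligned}
\zeta_v&:=\int_Tw\,(\partial_X\bar l\,Z_v+\Delta_ul)\,ds+\partial_{X_0}\bar m\,a+\partial_X\bar m\,Z_v(t_f),\\
x_v&:=\bar e+e(Z_v)-y,\\
h_v&:=\bar G+\partial_X\bar G\,Z_v .
\end{aligned}$$

### 7.2. Switching variation

Fix variations $v_j=(a_j,u_j,y_j)$, $j=1,\dots,M$, and let $\Sigma:=\{\gamma\in[0,1]^M\mid\sum_j\gamma_j=1\}$. A subscript $\gamma$ denotes the convex combination with weights $\gamma$. For example, $a_\gamma:=\sum_j\gamma_ja_j$ and $Z_\gamma:=\sum_j\gamma_jZ_{v_j}$.

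**Lemma 7.1.** *For each $\delta\in(0,1)$ there are processes $(X^\gamma,u^\gamma)$, $\gamma\in\Sigma$, such that $\gamma\mapsto X^\gamma\in\mathcal C$ is continuous and, as $\delta\downarrow0$, uniformly in $\gamma$,*

$$\|X^\gamma-\bar X-\delta Z_\gamma\|=O(\delta^2),\qquad J(X^\gamma,u^\gamma)=\bar J+\delta\zeta_\gamma+o(\delta). \tag{7.2}$$

*Proof.* Write $\operatorname{frac}$ for the fractional part. For an integer $N$ to be chosen, let

$$E_j:=\Big\{s\in T\ \Big|\ \delta\sum_{i<j}\gamma_i\le\operatorname{frac}(Ns)<\delta\sum_{i\le j}\gamma_i\Big\},\qquad E:=\bigcup_jE_j=\{s\in T\mid\operatorname{frac}(Ns)<\delta\}.$$

Put $u^\gamma:=u_j$ on $E_j$ and $u^\gamma:=\bar u$ outside $E$. Let $X^\gamma$ be the trajectory of $u^\gamma$ starting from $\bar X_0+\delta a_\gamma$.

We treat the dynamics and the cost together. Let $(\phi,\omega)$ be either $(f,k_\alpha(t-\cdot))$ with $t\in T$, or $(l,w)$. All estimates below are uniform in $t$ and $\gamma$.

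By (F.2), the functions $\omega$ and the components of the functions $\omega\Delta_{u_j}\phi$ form a compact subset of $L^1(T)$. Lemma B.1, with tolerance $\delta^2$, therefore gives $N=N(\delta)$, independent of $t$ and $\gamma$, such that

$$\int_E\omega\,ds=O(\delta),\qquad\int_{E_j}\omega\,\Delta_{u_j}\phi\,ds=\delta\gamma_j\int_T\omega\,\Delta_{u_j}\phi\,ds+O(\delta^2). \tag{7.3}$$

Let $R$ be a bound for all the functions $\rho(u_j,\bar u)$. Since $\partial_X\phi$ is Lipschitz, every $Y\in\mathcal C$ satisfies

$$\Big|\phi(\cdot,\bar X+Y,u^\gamma)-\bar\phi-\partial_X\bar\phi\,Y-\sum_j\mathbb 1_{E_j}\Delta_{u_j}\phi\Big|\le L|Y|\big(|Y|+R\,\mathbb 1_E\big).$$

With (5.1), this shows in particular that the running cost of $(X^\gamma,u^\gamma)$ is integrable. Now multiply by $\omega$, integrate, and use (7.3). Whenever $\|Y\|=O(\delta)$, we get

$$\int_T\omega\big[\phi(\cdot,\bar X+Y,u^\gamma)-\bar\phi\big]ds=\int_T\omega\Big[\partial_X\bar\phi\,Y+\delta\sum_j\gamma_j\Delta_{u_j}\phi\Big]ds+O(\delta^2). \tag{7.4}$$

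*State.* Take $\phi=f$ and $Y=\delta Z_\gamma$ in (7.4). By (7.1), the function $\widetilde X:=\bar X+\delta Z_\gamma$ satisfies

$$\widetilde X-I_+^\alpha[f(\cdot,\widetilde X,u^\gamma)]=\bar X_0+\delta a_\gamma+O(\delta^2)\quad\text{in }\mathcal C .$$

The trajectory $X^\gamma$ satisfies the same equation without the error term. So Lemma 3.1 gives $\|X^\gamma-\widetilde X\|=O(\delta^2)$.

*Cost.* Take $\phi=l$ and $Y=X^\gamma-\bar X=\delta Z_\gamma+O(\delta^2)$ in (7.4). Condition (5.1) and the differentiability of $m$ give the second estimate in (7.2).

*Continuity.* Fix $\delta$, and hence $N$. For $\gamma,\gamma'\in\Sigma$, let $D:=\{s\mid u^\gamma(s)\ne u^{\gamma'}(s)\}$. Then $X^{\gamma'}$ satisfies the integral equation of $X^\gamma$ with an error of norm at most

$$\delta|a_\gamma-a_{\gamma'}|+2LR\,\|I_+^\alpha[\mathbb 1_D]\| .$$

The finitely many switching times depend continuously on $\gamma$, so $|D|\to0$ as $\gamma'\to\gamma$. By (F.3) and Lemma 3.1, $X^{\gamma'}\to X^\gamma$. $\square$

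### 7.3. Separation and fixed point argument

Let $K$ be the disjoint union of one point and $q$ copies of $T$, so that $C(K)=\mathbb R\times C(T;\mathbb R^q)$. We apply Lemma B.2 to the set of all points

$$\big(x_v,(\zeta_v,h_v)\big)\in\mathbb R^{2n}\times C(K),\qquad v\text{ a variation}.$$

Suppose that alternative (b) of that lemma holds. Then there are variations $v_1,\dots,v_M$, a number $r>0$, a simplex $S\subset\mathbb R^{2n}$ with $0$ in its interior, and an affine map $z\mapsto\gamma=\gamma(z)$ from $S$ to $\Sigma$, such that

$$x_\gamma=z,\qquad\zeta_\gamma\le-r,\qquad h_\gamma\le-r\ \text{ componentwise on }T .$$

Take the processes of Lemma 7.1. We have $\bar G\le0$, and $\partial_XG$ is uniformly continuous on compact sets. So (7.2) gives, uniformly in $z\in S$ and $t\in T$,

$$\begin{aligned}
J(X^\gamma,u^\gamma)-\bar J&\le-r\delta+o(\delta),\\
G(\cdot,X^\gamma)=(1-\delta)\bar G+\delta h_\gamma+o(\delta)&\le-r\delta+o(\delta).
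\end{aligned}$$

For small $\delta$, all these processes therefore satisfy the running constraints and cost less than $\bar J$.

It remains to meet the terminal constraint. Define the continuous map

$$\Phi(z):=z-\frac1\delta\Big[e(X^\gamma)-(1-\delta)\bar e-\delta y_\gamma\Big],\qquad\gamma=\gamma(z).$$

By (7.2), $\Phi(z)=z-x_\gamma+O(\delta)=O(\delta)$, so $\Phi$ maps $S$ into itself for small $\delta$. By Brouwer's theorem, a continuous self-map of a simplex has a fixed point. At a fixed point of $\Phi$,

$$e(X^\gamma)=(1-\delta)\bar e+\delta y_\gamma\in F,$$

because $F$ is convex. This contradicts the optimality of $(\bar X,\bar u)$.

Hence alternative (a) holds. Its measure on $K$ consists of a mass $\lambda\ge0$ at the isolated point and $q$ measures $d\theta_i\ge0$ on $T$. We obtain $(\lambda,\xi,\theta)\ne0$ such that, for every variation $v=(a,u,y)$,

$$\lambda\zeta_v+\langle\xi,\bar e+e(Z_v)-y\rangle+\sum_{i=1}^q\int_T(\bar G_i+\partial_X\bar G_i\,Z_v)\,d\theta_i\ge0. \tag{7.5}$$

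### 7.4. Proof of Theorem 5.1 (i) and (iv): Nontriviality and complementary slackness

Take $a=0$ and $u=\bar u$ in (7.5). Then $Z_v=0$ and $\zeta_v=0$, so

$$\langle\xi,y-\bar e\rangle\le\sum_i\int_T\bar G_i\,d\theta_i\qquad\forall y\in F .$$

Every term of the sum is nonpositive, so $\xi\in N_F(\bar e)$. The choice $y=\bar e$ shows that every term is zero. This proves (i) and (iv).

### 7.5. Proof of Theorem 5.1 (ii) and (iii): Adjoint equation and transversality

Put $\hat p(t_f):=\xi_2+\lambda\partial_X\bar m^\top$, and let $\varepsilon_{t_f}$ be the unit mass at $t_f$. By (5.1),

$$\eta:=\lambda w\,\partial_X\bar l^\top ds+\sum_i\partial_X\bar G_i^\top d\theta_i+\hat p(t_f)\,\varepsilon_{t_f}$$

is a finite measure. Let $p$ be given by Lemma 4.1 with $A=\partial_X\bar f$. For $t<t_f$, let $\hat p(t)$ be the right-hand side of (4.1). Then $\hat p$ has bounded variation, and (ii) holds, including uniqueness.

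Now take $y=\bar e$ in (7.5) and use (iv). This gives

$$\langle\xi_1+\lambda\partial_{X_0}\bar m^\top,a\rangle+\int_T\langle Z_v,d\eta\rangle+\lambda\int_Tw\,\Delta_ul\,ds\ge0 .$$

By (7.1) and (4.2), it follows that for every $a\in\mathbb R^n$ and every test control $u$,

$$\langle\xi_1+\lambda\partial_{X_0}\bar m^\top+\hat p(t_0),a\rangle+\int_T\big[\langle p,\Delta_uf\rangle+\lambda w\,\Delta_ul\big]ds\ge0. \tag{7.6}$$

Taking $u=\bar u$ and arbitrary $a$ gives $\hat p(t_0)=-(\xi_1+\lambda\partial_{X_0}\bar m^\top)$. This completes (iii).

### 7.6. Proof of Theorem 5.1 (v): Hamiltonian minimization condition

Write $H(s,u):=\mathcal H(s,\bar X(s),p(s);u)$. Fix $u_*\in U$ and $R\in\mathbb N$. Let $B$ be the measurable set of those $s\in T$ for which

$$H(s,u_*)<H(s,\bar u(s))\quad\text{and}\quad\rho(u_*,\bar u(s))+|l(s,\bar X(s),u_*)-\bar l(s)|\le R .$$

The control equal to $u_*$ on $B$ and to $\bar u$ elsewhere is a test control. So (7.6) with $a=0$ gives

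$$\int_B\big[H(s,u_*)-H(s,\bar u(s))\big]ds\ge0,$$

and hence $|B|=0$.

Let $R$ range over $\mathbb N$ and $u_*$ over a countable dense subset of $U$. Outside a single null set, $H(s,\bar u(s))\le H(s,u_*)$ holds for all these $u_*$. Since $H(s,\cdot)$ is continuous, it holds for all $u_*\in U$. This proves (v) and completes the proof of Theorem 5.1. $\square$

## 8. Conclusions

Under Assumption 3.1 and condition (5.1), we derived the state-constrained Caputo maximum principle from one contraction estimate, periodic switching, separation and Brouwer's theorem. The fractional kernel enters the variational argument only as a compact family in $L^1$. Its explicit form serves to write the state and adjoint equations in fractional form. This suggests applying the same argument to equations with delays or with more general Volterra kernels, which we have not treated here.

## Appendix

### A. Proof of Lemma 3.1

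(i) By (F.2), the map $X\mapsto I_+^\alpha[g(\cdot,X)]$ sends $\mathcal C$ into itself. In the equivalent norm $\max_t\exp(-\sigma(t-t_0))|X(t)|$, with $\sigma>0$, its Lipschitz constant is at most

$$L\int_0^\infty k_\alpha(r)\exp(-\sigma r)\,dr=L\sigma^{-\alpha}.$$

Choose $\sigma$ with $L\sigma^{-\alpha}\le1/2$. By the contraction principle, the identity minus this map is bijective, and its inverse is $2$-Lipschitz in the weighted norm.

(ii) By (F.2), $I_+^{1-\alpha}[X-X_0]$ vanishes at $t_0$, and the integral equation forces $X(t_0)=X_0$. So the Caputo equation is equivalent to

$$I_+^{1-\alpha}[X-X_0]=I_+^1[g(\cdot,X)].$$

By (F.1), the right-hand side equals $I_+^{1-\alpha}I_+^\alpha[g(\cdot,X)]$, and $I_+^{1-\alpha}$ is injective. $\square$

### B. Technical lemmas

**Lemma B.1.** *Let $\mathcal K\subset L^1(T)$ be compact. As $N\to\infty$,*

$$\int_T\big(\mathbb 1_{[b,c)}(\operatorname{frac}(Ns))-(c-b)\big)\,g(s)\,ds\to0$$

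*uniformly in $g\in\mathcal K$ and $0\le b\le c\le1$.*

*Proof.* The factor multiplying $g$ is bounded by $1$, and has mean zero over each period of length $1/N$. So the integral has absolute value at most $\|g\|_{L^1}$, and at most $2/N$ when $g$ is the indicator of an interval. The claim follows for any finite set of step functions. For every $\epsilon>0$, the compact set $\mathcal K$ lies within $L^1$-distance $\epsilon$ of such a set. $\square$

**Lemma B.2.** *Let $K$ be a compact metric space, and let $V\subset\mathbb R^d\times C(K)$ be nonempty. At least one of the following holds.*

*(a) There are $\xi\in\mathbb R^d$ and a finite measure $\mu\ge0$ on $K$, not both zero, such that $\langle\xi,x\rangle+\int_Kh\,d\mu\ge0$ for all $(x,h)\in V$.*

*(b) There are points $(x_j,h_j)\in V$, $j=1,\dots,M$, a number $r>0$, a simplex $S\subset\mathbb R^d$ with $0$ in its interior, and an affine map $\gamma:S\to\Sigma$, such that for all $z\in S$,*

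$$\sum_j\gamma_j(z)x_j=z,\qquad\sum_j\gamma_j(z)h_j\le-r\ \text{ on }K .$$

*Proof.* If the first components of $V$ lie in an affine hyperplane, then (a) holds with $\mu=0$ and $\xi$ one of its two unit normals.

Otherwise, $V$ contains points $(x^0,h^0),\dots,(x^d,h^d)$ with $x^0,\dots,x^d$ affinely independent. Consider the convex set

$$Q:=\operatorname{conv}V+\{(0,h)\mid h\ge0\}.$$

It contains $\operatorname{conv}\{x^0,\dots,x^d\}\times\{h\mid h\ge\max_i\|h^i\|\}$, so it has nonempty interior.

If $0\notin\operatorname{int}Q$, the separation theorem gives a nonzero continuous linear functional that is nonnegative on $Q$. Since $Q$ is stable under adding arbitrary multiples of $(0,h)$ with $h\ge0$ and positive coefficient, the functional is nonnegative on these elements. The Riesz theorem now gives (a).

If $0\in\operatorname{int}Q$, choose $r>0$ and a simplex $S$ with $0$ in its interior such that $S\times\{-r\}\subset Q$. For each vertex $z$ of $S$, some convex combination of points of $V$ has first component $z$ and second component at most $-r$. List the finitely many points used, let $\gamma(z)$ be the corresponding weights, and extend $\gamma$ affinely to $S$. This gives (b). $\square$
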